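# Choosing the Base Policy for Low-Complexity Multicast Scheduling under Poisson Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-complexity multicast scheduler of Zhou, Cui and Tao applies one step of policy improvement to a randomized base policy. We ask which base should be used, and how close the result can be to the optimal policy. We assume $M$ contents, independent Poisson requests, unbounded request counters, and a base station that may idle. When delay is the only cost, the worst-case ratio to the optimum is $\Theta(M)$ for the popularity base and $\Theta(M^{1/4})$ when the base is the best randomized policy. The best ratio achievable by a monotone index of each content's own rate and queue length is $\Theta(M^{1/5})$. This class includes Whittle's index. A square-root base with a fixed floor attains this order, and tuning the floor to the instance gives a constant ratio. With service costs, there are instances on which every base loses a factor $\Omega(M^{1/12})$. A constant ratio is restored, for arbitrary fetching and power costs and nonuniform channels, by an explicit base whose probabilities may sum to more than one.

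## I. Introduction

A base station (BS) can answer all pending requests for a content with one multicast. Waiting lets more requests share a transmission, but increases their delay. In [1], Zhou, Cui and Tao formulate this tradeoff for a cache-enabled BS as an average cost Markov decision process. Since the state space is exponential in the number $M$ of contents, they propose a *structured suboptimal algorithm* (SSA). It starts from a base policy that serves content $m$ with a fixed probability $\pi_m$, and performs one step of policy improvement. The construction is reused in [2], and the general technique is familiar from routing [3].

The performance guarantee in [1] is that SSA improves on its base. The base itself is left open, and the randomized policy in the simulations follows content popularity.

Related scheduling rules have a long history. For schedules that ignore the queues, [4] derives the square-root rule, [5] gives an approximation scheme, and [6] treats two Poisson queues. Among rules that observe the queues, longest-queue-first is studied for symmetric arrivals in [7]. In [8], the authors weight queue lengths by powers of the request rates, and [9] derives an index policy from Whittle's relaxation [10]. Both are evaluated numerically. Constant-factor guarantees are known for age of information [11] and for some other restless bandits [12]. Reference [12] also shows that Whittle's index can be arbitrarily poor for non-preemptive machine replenishment. However, we know of no bound comparing SSA with the optimal queue-aware policy.

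In this paper, we ask **which base makes SSA nearly optimal, and whether such a base always exists.** There are two difficulties.

• **Bounding the optimum.** Whittle's relaxation is too weak. For $M$ contents of rate $1/M$ its value is $1$, whereas the optimal delay cost is $\Omega(\sqrt M)$. A useful bound must account for congestion among rarely requested contents.

• **Designing the base.** If rare contents get too much priority, their busy periods block the popular contents. If they get too little, they starve. The right balance depends on the whole request profile.

Table I summarizes our results, which assume the Poisson model of Section II. The proofs also determine the optimal cost up to an absolute constant. The constants are large and not optimized.

**Table I.** Worst-case ratio of the SSA cost to the optimal cost. Here $\lambda_m$ is the request rate of content $m$.

| Costs | Base | Ratio |
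|---|---|---|
| Delay only | $\pi_m\propto\lambda_m$ | $\Theta(M)$ |
| Delay only | $\pi_m\propto\sqrt{\lambda_m}$ | $\Theta(M^{1/4})$ |
| Delay only | $\pi_m\propto\sqrt{\max(\lambda_m,M^{-4/5})}$ | $\Theta(M^{1/5})$ |
| Delay only | $\pi_m\propto\sqrt{\max(\lambda_m,\tau)}$, $\tau$ tuned | $O(1)$ |
| General | best base with $\sum_m\pi_m\le1$ | $\Omega(M^{1/12})$ and $O(M^{1/2})$ |
| General | Algorithm 1, $\sum_m\pi_m>1$ allowed | $O(1)$ |

## II. Network Model

### A. Request Model

At the end of each slot, user $i\in\{1,\dots,K\}$ submits a Poisson number of requests for content $m$, with mean $\lambda_{m,i}$. These numbers are independent over users, contents and slots. Their sum over users is $A_m(t)$, with mean $\lambda_m$.

We assume $\lambda_1\ge\dots\ge\lambda_M>0$, put $\lambda_m=0$ for $m>M$, and let $\Lambda=\sum_m\lambda_m$. A set used as a subscript denotes a sum, as in $\lambda_{\mathcal T}=\sum_{m\in\mathcal T}\lambda_m$.

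### B. Service Model

In slot $t$ the BS chooses $u(t)\in\{0,1,\dots,M\}$, where $0$ means idling at no cost. The queues start empty and satisfy
$$Q_m(t+1)=\mathbf 1(u(t)\ne m)Q_m(t)+A_m(t).$$

Serving content $m$ costs $c_m+P_m$. Here $c_m\ge0$ is the weighted fetching cost under the given cache placement. The term $P_m$ is the largest weighted power cost $p_{m,i}\geq 0$ among users with pending requests for $m$, and is zero if there are none.

In the *uniform case*, power is absorbed into $c_m$ and all $p_{m,i}=0$. In the *delay-only case*, all service costs vanish.

*Remark 1.* In [1], arrivals and counters are bounded and the BS never idles. We allow idling, as in [2]. This matters only for nonuniform channels. In the uniform case without idling, one can subtract $\min_m c_m$ from every cost, and serving a free content then replaces idling. All our lower-bound instances contain a free content.

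## III. Problem Formulation and Index Form

### A. Problem Formulation

Let $g(\mu)$ be the limit superior of the expected time average of $\sum_mQ_m$ plus the service cost under policy $\mu$. Let $g^*$ be its infimum over all nonanticipative policies. The *worst-case ratio* of a rule is the supremum of $g(\mu)/g^*$ over instances with at most $M$ contents. All implied constants are absolute.

**Definition 1 (Base).** A base is a vector $\pi\in(0,1]^M$. It is *feasible* if $\sum_m\pi_m\le1$ and *overbooked* otherwise.

If content $m$ is served with probability $\pi_m$ in each slot, its average cost $\hat g_m$ and value function $\hat V_m$ satisfy
$$\hat g_m+\hat V_m(Q,P)=Q+\pi_m\big(c_m+P+\bar V_m(0,0)\big)+(1-\pi_m)\bar V_m(Q,P).\tag{1}$$
Here $\bar V_m(Q,P)$ is the expectation of $\hat V_m$ after one slot of arrivals is added to state $(Q,P)$.

The policy $\mu_\pi$ minimizes the current cost plus the expected next value of $\sum_m\hat V_m$. For a feasible base, this is the SSA policy of [1]. An overbooked base cannot itself be run, but $\mu_\pi$ still serves at most one content per slot. Throughout, ties go to the largest label.

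### B. Index Form

Let $G$ be geometric on $\{1,2,\dots\}$ with mean $1/\pi_m$. Let $R_m$ be the largest power cost among the requests for $m$ in $G$ independent slots, or zero if there are none. Put $\gamma_m=c_m+\mathbb ER_m$.

**Lemma 1 (Index Form of SSA).** We have $\hat g_m=\lambda_m/\pi_m+\pi_m\gamma_m$. The policy $\mu_\pi$ chooses the largest of $I_0=0$ and
$$I_m=Q_m/\pi_m-c_m-\mathbb E_{R_m}\min(P_m,R_m).$$

*Proof:* See Appendix A.

For a policy of finite cost, write $\langle X\rangle=\lim\frac1t\sum_{s\le t}\mathbb EX(s)$. The limit is taken along one sequence of horizons on which the average cost tends to $g(\mu)$ and the countably many averages we use converge.

Let $Z=\max_{u}I_u$. When content $u$ is served, $Z\le Q_u/\pi_u$, and each request is served at most once. Hence $\mu_\pi$ has finite cost, and
$$\langle Z\rangle\le\sum_m\lambda_m/\pi_m,\qquad Q_m\le\pi_m(Z+\gamma_m).\tag{2}$$

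## IV. Lower Bounds on the Optimal Cost

Fix a policy of finite cost. Let $d_m=\langle Q_m\rangle$ and $D=\sum_md_m$. Let $\nu_m$ be the frequency with which queue $m$ is served while nonempty.

The *price* of a request by user $i$ for content $m$ is $c_m+p_{m,i}$. Let $q_m(x)$ be the probability that a request for $m$ has price greater than $x$. Define $\phi_m\ge0$ as the unique solution of
$$\phi_m=\lambda_m\int_0^\infty\frac{q_m(x)}{1+\phi_mq_m(x)}\,dx,\tag{3}$$
and put $\Phi=\sum_m\phi_m$. In the uniform case, (3) reads $\phi_m(1+\phi_m)=\lambda_mc_m$.

**Lemma 2 (Per-Content Bounds).** We have $g^*\ge\max(\Lambda,\Phi)$. Every policy of finite cost satisfies
$$\nu_m\ge\frac{\lambda_m}{1+2d_m},\qquad \nu_m\ge\lambda_m(1-d_m).\tag{4}$$

*Proof:* See Appendix B.

To capture congestion, we split the contents into a popular head and a tail, as in hybrid push–pull broadcasting [13].

**Definition 2 (Admissible Cutoff).** Let $S_k=\sum_{m\le k}\sqrt{\lambda_m}$ and $\eta_k=1-\sum_{m>k}\lambda_m$. An integer $k\ge1$, possibly larger than $M$, is *admissible* if
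$$k\eta_k\ge\max\left(1,\tfrac34S_k^2\right).\tag{5}$$
The smallest admissible integer is denoted by $k^*$.

**Lemma 3 (Congestion Bound).** If some policy has delay cost $D<\infty$, then every integer $k\ge50(D+1)$ is admissible. In particular, $k^*\le50g^*+51$.

*Proof:* See Appendix C.

For $M$ contents of rate $1/M$, (5) forces $k^*\ge\sqrt M$. This gives the gap stated in Section I.

## V. Choice of Base in the Delay-Only Case

Here $\mu_\pi$ serves the largest $Q_m/\pi_m$. The base costs $\sum_m\lambda_m/\pi_m$, so the best randomized policy has $\pi_m\propto\sqrt{\lambda_m}$. For $\tau\ge0$, let $\mu^\tau$ be SSA with the feasible base
$$\pi_m\propto b_m:=\sqrt{\max(\lambda_m,\tau)}.$$

**Theorem 1 (Square-Root Base with a Floor).** In the delay-only case, the following hold.

1. For every $\tau\ge0$, with $1/0=\infty$,
$$g(\mu^\tau)/g^*=O\big(1+\tau M+\min(M,1/\tau)^{1/4}\big).$$
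2. If $k$ is admissible and $\tau=S_k^2/(4k^2)$, then $g(\mu^\tau)\le10k$. For $k=k^*$, this policy has cost $O(g^*)$.

*Proof:* See Appendix D.

The tuned floor depends on all the rates. We next show that some such dependence is necessary.

A *local index rule* serves the content maximizing $F(\lambda_m,Q_m)$, where $F$ is nondecreasing in its second argument. The function $F$ may depend on the bound $M$, but not on the instance. Examples are longest-queue-first, Whittle's index policy, and SSA with any base of the form $\pi_m\propto h(\lambda_m)$.

**Theorem 2 (Exact Worst-Case Orders).** In the delay-only case, the following hold.

1. SSA with $\pi_m\propto\lambda_m$ has worst-case ratio $\Theta(M)$.
2. SSA with $\pi_m\propto\sqrt{\lambda_m}$ has worst-case ratio $\Theta(M^{1/4})$.
3. Every local index rule has worst-case ratio $\Omega(M^{1/5})$. The local rule $\mu^\tau$ with $\tau=M^{-4/5}$ attains this order.

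*Proof:* See Appendix E.

*Remark 2.* The best randomized policy is therefore not the best starting point for policy improvement. Informally, rare contents of total load $1-1/r$ hold only about $r$ requests, but can occupy the channel for about $r^2$ consecutive slots. The floor lets popular contents interrupt these periods.

## VI. Choice of Base with Fetching and Power Costs

### A. A Constant-Factor Base

Let $\beta_m=\lambda_mc_m+\sum_i\lambda_{m,i}p_{m,i}$ be the cost rate of serving every request for $m$ separately.

> **Algorithm 1: Base Selection**
>
> 1. If $\Lambda\le1/2$ and all $\beta_m\le1/2$, set $\mathcal H=\emptyset$ and $\theta=1$.
> 2. Otherwise, let $k$ be the smallest admissible integer with $k\ge3\Phi$. Set $\theta=32k/\eta_k$ and $\mathcal H=\{m\le M:\ m\le k\text{ or }\beta_m>1/2\}$.
> 3. For $m\in\mathcal H$, set $n_m=\max(1,\phi_m,\sqrt{\lambda_m\theta})$ and $\pi_m=\lambda_m/n_m$.
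> 4. For $m\notin\mathcal H$, set $\pi_m=1/(2\theta+2c_m)$.

The algorithm needs only sorting, partial sums, and one monotone scalar equation per content.

**Theorem 3 (Constant-Factor Optimality).** For arbitrary nonnegative fetching and power costs, with uniform or nonuniform channels, Algorithm 1 returns a possibly overbooked base with $g(\mu_\pi)=O(g^*)$. Moreover, if $\Lambda>1/2$, then
$$g^*=\Theta(k^*+\Phi).$$

*Proof:* See Appendix F.

### B. Necessity of Overbooking

**Theorem 4 (Loss of Feasible Bases).** There are uniform-case instances with at most $M$ contents, only one of which has a nonzero service cost, on which every feasible base satisfies
$$g(\mu_\pi)/g^*=\Omega(M^{1/12}).$$
On every instance, some feasible base has ratio $O(\sqrt M)$.

*Proof:* See Appendix G.

*Remark 3.* Feasibility forces most weights $1/\pi_m$ to be at least of order $M$. An expensive popular content must then either wait behind the rare contents, or carry so large a weight that it is transmitted too often. Overbooking removes this constraint.

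## VII. Conclusion

Under Poisson requests, one step of policy improvement gives a constant-factor multicast scheduler if the base is chosen appropriately. For delay alone, it suffices to add one instance-dependent floor to the square-root rule, and no local index rule achieves a constant factor. With service costs, the base must in general be overbooked. We have not determined the exact exponent in Theorem 4, and our results do not cover general arrival distributions.

## Appendix A: Proof of Lemma 1

Drop the subscript $m$. Let $\tilde P$ be the largest power cost among one slot's arrivals, and let $\psi(p)=\mathbb E\max(p,R)$. Conditioning on the first of the $G$ slots gives
$$\psi(p)=\mathbb E\big[\pi\max(p,\tilde P)+(1-\pi)\psi(\max(p,\tilde P))\big].$$
Thus $\hat V(Q,P)=Q/\pi+\pi P+(1-\pi)\psi(P)$ has $\bar V(Q,P)=(Q+\lambda)/\pi+\psi(P)$. Substitution verifies (1) with $\hat g=\lambda/\pi+\pi\gamma$. Iterating (1) shows that any two solutions of linear growth differ by a constant.

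Compared with idling, serving this content lowers the objective by $\bar V(Q,P)-\bar V(0,0)-c-P$. This equals $I$, because $\psi(P)-\psi(0)-P=-\mathbb E\min(P,R)$. ∎

## Appendix B: Proof of Lemma 2

Since $Q_m(t+1)\ge A_m(t)$, we have $g^*\ge\Lambda$.

Fix a content and drop its subscript. Order each slot's arrivals randomly, so that their prices are i.i.d. The *rank* of a request is the number of requests ahead of it when it joins the queue. If $\tilde Q$ requests remain after service in slot $t$, the ranks of that slot's arrivals have expected sum
$$\lambda\mathbb E\tilde Q+\lambda^2/2\le\lambda\mathbb EQ(t+1).$$
So rank accumulates at rate at most $\lambda d$.

Over a finite horizon, partition the requests into batches that are served together. The last batch may be unserved, which does not affect the averages. If there are $N$ requests in $B$ batches with total rank $Y$, then $N\le B+Y$. By Cauchy–Schwarz, also $N\le\sqrt{B(N+2Y)}$. Taking expectations, with Cauchy–Schwarz once more, proves (4).

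Now suppose $\phi>0$, and fix $x$ with $q=q(x)>0$. Call a request *fresh* if no request ahead of it has price above $x$. Freshness is independent of the request's own price. Each batch of cost above $x$ contains exactly one fresh request of price above $x$. Hence, if these batches have rate $y(x)$, fresh requests have rate $y(x)/q$.

A request that is not fresh lies in one of these batches and has positive rank. Each batch has at most $\phi$ requests with rank in $[1,\phi]$, and requests of rank above $\phi$ have rate at most $\lambda d/\phi$. Therefore
$$\lambda(1-d/\phi)\le y(x)(1/q+\phi).$$
By (3), the service cost rate is at least $\int y(x)\,dx\ge\phi-d$. Adding the delay cost and summing over contents gives $g^*\ge\Phi$. ∎

## Appendix C: Proof of Lemma 3

For a set $\mathcal T$ of contents, call a slot *spare* if no nonempty queue in $\mathcal T$ is served in it. Let $\iota$ be the frequency of spare slots. By (4),
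$$\iota\le1-\lambda_{\mathcal T}+D\max_{m\in\mathcal T}\lambda_m.\tag{6}$$

Suppose $\lambda_{\mathcal T}\le1$. The number of nonspare slots in $[s,s+\ell)$ is at most $Q_{\mathcal T}(s)$ plus the arrivals to $\mathcal T$ in that window. For $N$ Poisson with integer mean $\ell$,
$$\mathbb E(\ell-N)^+=\ell^{\ell+1}e^{-\ell}/\ell!\ge\sqrt\ell/3.$$
Consequently,
$$\mathbb E\big[\text{spare slots in }[s,s+\ell)\mid\text{history at }s\big]\ge\sqrt\ell/3-Q_{\mathcal T}(s).\tag{7}$$

Take $k\ge50(D+1)$ and $\mathcal T=\{m>k\}$. By (4) and Cauchy–Schwarz,
$$\iota\ge\sum_{m\le k}\nu_m\ge\frac{S_k^2}{k+2D}\ge\frac{25S_k^2}{26k}.$$
Since $\lambda_{k+1}\le S_k^2/k^2$, (6) gives $\iota\le\eta_k+S_k^2/(50k)\le\eta_k+\iota/25$. Thus
$$\eta_k\ge\tfrac{24}{25}\iota\ge\tfrac34S_k^2/k>0.$$

In particular, (7) applies. Averaging it over $s$ with $\ell=\lceil6D\rceil^2$ gives $\ell\iota\ge\sqrt\ell/6$. Hence $\iota\ge1/(36D+6)$, and so $\eta_k\ge1/k$. ∎

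## Appendix D: Proof of Theorem 1

We first collect three quadratic drift estimates in the style of Kingman [14].

**Lemma 4 (Drift Bounds).** Let $v_m\in[0,1]$ and $W(t)=\sum_mv_mA_m(t)$. Suppose the *load* $\rho=\sum_mv_m\lambda_m$ is at most $1-\delta$, where $\delta>0$. Let $X(t)\ge0$ and $\chi(t)\in\{0,1\}$ be determined before the arrivals of slot $t$, with
$$X(1)=0,\qquad\chi\le X,\qquad X(t+1)\le X(t)-\chi(t)+W(t).$$

(a) If $X\le B$ whenever $\chi=0$, then $\langle X\rangle\le B+1/\delta$.

(b) We have $\delta\langle X\rangle\le\langle X(1-\chi)\rangle+3\rho/2$.

(c) Let $U\ge0$ be a function of the state that vanishes when $\chi=0$. If $U(t+1)\le U(t)+A_{\mathcal H}(t)$ for a set $\mathcal H$, then $\delta\langle U\rangle\le\lambda_{\mathcal H}(\langle X\rangle+2)$.

*Proof.* We have $\mathbb EW^2\le\rho+\rho^2$ and $\mathbb E[A_{\mathcal H}W]\le2\lambda_{\mathcal H}$. Put $Y=(X-B)^+$. The conditional drifts of $Y^2$, $X^2$ and $UX$ are at most, respectively,
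$$-2\delta Y+2,\qquad-2\delta X+2X(1-\chi)+\chi+2\rho,\qquad-\delta U+\lambda_{\mathcal H}(X+2).$$
A nonnegative process started at zero has nonnegative average drift. Applied to $X$, this gives $\langle\chi\rangle\le\rho$. Applied to the three processes above, it gives the claims. ∎

Suppose $\Lambda\le1/2$, and consider a policy that serves a nonempty queue whenever one exists. Part (b) with $X=\sum_mQ_m$ gives
$$D\le3\Lambda.\tag{8}$$
If instead $\Lambda>1/2$, Lemmas 2 and 3 give $k^*=O(g^*)$. It therefore suffices to bound $g(\mu^\tau)$ in terms of an arbitrary admissible $k$.

Write $S=S_k$, $\eta=\eta_k$, $\sigma=S/k$, $\mathcal H=\{m\le \min(k,M)\}$, $\mathcal T=\{m>k\}$ and $M'=\min(M,1/\tau)$. Note that $\sqrt{\lambda_{k+1}}\le\sigma$. Rescale the indices so that $Z=\max_mQ_m/b_m$. Since $\lambda_{\mathcal T}\le1$, (2) gives
$$\langle Z\rangle\le\sum_m\lambda_m/b_m\le S+\sqrt{M'}.\tag{9}$$

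**Step 1: A workload bound.** Choose $j$ and $b>0$ such that $b_m\ge b$ for $m\le j$ and $b_m\le b$ for $m>j$. Set $n_m=\max(2,b_m/b)$ for $m\le j$, and $n_m=1$ otherwise. Let $X=\sum_mQ_m/n_m$ and $\chi=\mathbf 1(Q_u\ge n_u)$, where $u$ is the served content.

Suppose $\chi=0$ and the system is nonempty. Then $u\le j$, and either $Q_u=1$ or $Q_u<b_u/b$. In both cases $Z\le1/b$. By the tie rule, all queues $m>j$ are empty. Every other queue has $Q_m\le b_m/b\le n_m$, so $X\le j$. Lemma 4(a) yields
$$\langle X\rangle\le j+\frac1{1-\rho}\quad\text{whenever }\rho=\sum_m\lambda_m/n_m<1.\tag{10}$$
Each content $m\le j$ contributes at most $\min(\lambda_m/2,b\sqrt{\lambda_m})$ to $\rho$.

**Step 2: Low floor, $\sqrt\tau\le\sigma/2$.** If $\sqrt{\lambda_{k+1}}>\sigma/2$, take $j=k$ and $b=\sqrt{\lambda_{k+1}}$. For $y\ge1$ we have $\min(y^2/2,y)\le3y/2-1$. So the load of $\mathcal H$ is at most
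$$\tfrac32bS-kb^2\le\frac{9S^2}{16k}.$$
Otherwise take $b=\sigma/2$, and let $j\le k$ count the contents with $\sqrt{\lambda_m}>b$. The load of $\mathcal H$ is then at most $bS=S^2/(2k)$.

In both cases $b\ge\sigma/2$, and (5) gives $\rho\le1-\eta/4$. By (10),
$$\langle Q_{\mathcal T}\rangle\le\langle X\rangle\le5k.\tag{11}$$
Also $\sum_{\mathcal H}b_m\le S+k\sqrt\tau\le3S/2$, so (9) and (5) give
$$\langle Q_{\mathcal H}\rangle\le2k+\tfrac32S\sqrt{M'}.\tag{12}$$
When $\sqrt\tau=\sigma/2$, we have $S\sqrt{M'}\le2k$. Adding (11) and (12) proves Part 2.

**Step 3: A second bound for a low floor.** We show that $\langle Q_{\mathcal H}\rangle=O(k^2/S)$. Let $L=3/\sigma$ and $v_m=\min(1,1/(Lb_m))$. The load of these weights is at most $1-\eta+S/L\le1-\eta/2$. For integers $i\ge0$, define
$$X_i=\sum_mv_m\big(Q_m-\lfloor iLb_m\rfloor\big)^+,\qquad\chi_i=\mathbf 1\big(Z>(i+1)L\big).$$

If $\chi_i=1$, then $Q_u-\lfloor iLb_u\rfloor$ is an integer greater than $Lb_u$, so service lowers $X_i$ by at least one. If $\chi_i=0$, then $X_{i+1}=0$. Lemma 4(b) therefore gives
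$$\tfrac\eta2\langle X_i\rangle\le\langle X_i\rangle-\langle X_{i+1}\rangle+2.$$
Since $b\ge\sigma/2$, we have $v_m\le2/n_m$, and (11) gives $\langle X_0\rangle\le10k$. Sum over $0\le i<J:=\lceil k/S\rceil$. As $X_i$ is nonincreasing in $i$, we obtain
$$\langle X_J\rangle\le(20S+4)/\eta.$$

Apply Lemma 4(c) to $X_J$ and $U=\sum_{\mathcal H}(Q_m-(J+1)Lb_m)^+$. Using $\lambda_{\mathcal H}\le S^2\le4k\eta/3$, we get
$$\langle U\rangle=O\big(k(S+1)/\eta\big)=O(k^2/S).$$
The last step holds because (5) makes both $S/\eta$ and $1/\eta$ of order at most $k/S$. Since $Q_{\mathcal H}\le U+\frac92k(J+1)$ and $S\le2k$, the claimed bound follows.

The smaller of $k^2/S$ and $S\sqrt{M'}$ is at most their geometric mean $kM'^{1/4}$. Together with (11) and (12), this proves Part 1 for a low floor.

**Step 4: High floor, $\sqrt\tau>\sigma/2$.** Now $S<2k\sqrt\tau$, and $\sqrt\tau\le b_m\le2\sqrt\tau$ on $\mathcal T$. Put $j=k+\lceil16k\tau M\rceil$. We show that $D=O(j)$.

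If $j\ge M$, then (9) gives
$$D\le(S+\tau^{-1/2})(S+2M\sqrt\tau)\le S^2+4k\tau M+2k+2M=O(j).$$

If $j<M$, then $16k\tau<1$. Apply Step 1 with $b=b_{j+1}$. The contents $k<m\le j$ have $n_m=2$. Being the most popular in $\mathcal T$, they carry at least a fraction $16k\tau$ of its rate. The load of $\mathcal H$ is at most $bS\le4k\tau$. Hence
$$1-\rho\ge\eta+8k\tau(1-\eta)-4k\tau\ge\eta/2.$$
By (10), $\langle Q_{\mathcal T}\rangle\le2(j+2/\eta)=O(j)$. Finally,
$$\langle Q_{\mathcal H}\rangle\le(S+k\sqrt\tau)(S+\tau^{-1/2})\le6k^2\tau+3k\le4k.\qquad∎$$

## Appendix E: Proof of Theorem 2

The upper bounds in Parts 2 and 3 follow from Theorem 1. For Part 1, (2) gives $D\le M\Lambda\le Mg^*$. The lower bounds use two lemmas.

**Lemma 5 (Blocking).** Let $r$ be large and $\lambda_1=1$. Let $\mathcal T$ be a set of contents of rates at most $r^{-3}$, with $1-2/r\le\lambda_{\mathcal T}\le1$. If a policy never serves content 1 while $Q_1<r^2$ and $Q_{\mathcal T}>0$, then $D=\Omega(r^2)$.

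*Proof.* We may assume $D\le r^2$. Then (6) gives $\iota\le3/r$. Let $\ell=\lfloor(r/72)^2\rfloor$, and let $E_s$ be the event that $Q_{\mathcal T}$ vanishes in some slot of $[s,s+\ell)$.

Apply (7) at the first such slot. The expected number of spare slots in $[s,s+2\ell)$ is then at least $\Pr(E_s)\sqrt\ell/3$. Thus the average of $\Pr(E_s)$ over $s$ is at most $6\iota\sqrt\ell\le1/4$.

Outside $E_s$, any transmission of content 1 in $[s,s+\ell)$ serves at least $r^2$ requests. Such transmissions have frequency at most $r^{-2}$. So the average probability that content 1 is served in the window is at most $1/4+\ell/r^2\le1/3$.

For large $r$, content 1 receives at least $\ell/2$ requests in the window with probability at least $5/6$. Hence $Q_1(s+\ell)\ge\ell/2$ with average probability at least $1/2$, and $D\ge\ell/4$. ∎

**Lemma 6 (Crowding).** Suppose $8n$ contents have rate 1. Under any policy, the frequency of slots in which all their queues are at most $n$ is at most $2e^{-n}$.

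*Proof.* In such a slot, at least $4n$ of these contents were unserved in the preceding $4n$ slots, and each of them received at most $n$ requests there. By Chernoff's bound, a given content receives so few with probability at most $e^{-4n}(4e)^n\le e^{-n}$. Markov's inequality completes the proof. ∎

**Part 1.** Take one content of rate $n^2$ and $8n$ contents of rate 1, with $n=\lfloor(M-1)/8\rfloor$. The integer $61n^2$ is admissible, so $g^*=O(n^2)$ by Theorem 1.

SSA serves content 1 with $Q_1\le n^3$ only if all other queues are at most $n$. Larger batches have frequency at most $1/n$. By Lemma 6, $\nu_1\le2e^{-n}+1/n\le2/n$. Now (4) gives $1+2d_1\ge n^3/2$, so the ratio is $\Omega(n)$.

**Part 2.** For $a\in\{4,5,6\}$, let $r$ be the largest even integer with $r^a\le M$. Let $\mathcal I_a$ consist of one content of rate 1 and $r^a-r^{a-1}$ *rare* contents of rate $r^{-a}$. Every integer $k\in[3r,r^2]$ has $S_k\le2$ and $\eta_k\ge1/r$, and is therefore admissible. Thus $g^*\le30r$ on $\mathcal I_a$.

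On $\mathcal I_4$, the rule $\mu^0$ gives content 1 the index $Q_1$. It gives every nonempty rare queue an index of at least $r^2$. By Lemma 5, the ratio is $\Omega(r)=\Omega(M^{1/4})$.

**Part 3.** Take $a=5$. If $F(1,r^2)\le F(r^{-5},1)$, then monotonicity and the tie rule make Lemma 5 applicable on $\mathcal I_5$. The ratio is then $\Omega(r)$.

Otherwise, take $8r^2$ contents of rate 1 and a set $\mathcal T$ of $r^5/2$ contents of rate $r^{-5}$. For large $r$, the integer $k=122r^4$ has $S_k\le9r^2$ and $\eta_k\ge1/2$. It is admissible, so $g^*=O(r^4)$.

A queue in $\mathcal T$ with exactly one request is served only if all rate-1 queues are below $r^2$. Batches of two or more requests from $\mathcal T$ have frequency at most $1/4$. By (4) and Lemma 6,
$$\tfrac12-r^{-5}D\le\nu_{\mathcal T}\le\tfrac14+2e^{-r^2}\le\tfrac38.$$
Thus $D\ge r^5/8$, and the ratio is again $\Omega(r)=\Omega(M^{1/5})$. ∎

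## Appendix F: Proof of Theorem 3

For use in Appendix G, we allow $\theta$ to be increased before Steps 3 and 4 of Algorithm 1. Let $\mathcal T$ be the complement of $\mathcal H$.

By (3), $\phi_m\le\beta_m\le\phi_m(1+\phi_m)$. Hence $\beta_m\le\frac32\phi_m$ if $\beta_m\le1/2$, and $\phi_m>1/3$ otherwise.

**Step 1: Contents in $\mathcal T$.** Bounding a maximum by a sum gives $\mathbb ER_m\le\beta_m/\pi_m\le1/(2\pi_m)$. Therefore
$$I_m\ge\frac1{2\pi_m}-c_m=\theta\quad\text{if }m\in\mathcal T\text{ and }Q_m>0.\tag{13}$$
An empty queue is served only if it is free. A batch costs at most the sum of its prices, so the service cost rate of $\mathcal T$ is at most $\beta_{\mathcal T}\le\frac32\Phi$.

If Step 1 of the algorithm applies, (8) and (13) give $g(\mu_\pi)\le3\Lambda+\frac32\Phi=O(g^*)$. Assume from now on that Step 2 of the algorithm applies, and write $S=S_k$ and $\eta=\eta_k$.

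**Step 2: Size of $\mathcal H$.** At most $3\Phi\le k$ contents have $\beta_m>1/2$. So $|\mathcal H|\le2k$ and $\sum_{\mathcal H}\sqrt{\lambda_m}\le2S$. It follows that
$$N:=\sum_{\mathcal H}n_m\le\tfrac73k+2S\sqrt\theta\le\eta\theta/2.\tag{14}$$
For the last inequality, (5) bounds the middle expression by $16k$ when $\theta=32k/\eta$, and its ratio to $\theta$ decreases as $\theta$ grows.

On $\mathcal H$ we have $\pi_m\theta\le n_m$. Thus $\pi_{\mathcal H}\le1/2$, and $\pi$ is a base.

**Step 3: Service cost of $\mathcal H$.** Fix $m\in\mathcal H$ and drop the subscript. The $G$ slots defining $R$ contain $n\ge1$ requests in expectation. A union bound, together with $q(x)=1$ for $x<c$, gives
$$\Pr(c+R>x)\le\min(1,nq(x))\le\frac{2nq(x)}{1+nq(x)}.$$
Integrating, and using $n\ge\phi$ in (3), we obtain
$$\pi\gamma\le2\phi\le2n.\tag{15}$$

Let $h(p)=\mathbb E(p-R)^+$. A served content has nonnegative index, so its transmission costs at most $Q/\pi+h(P)$. The first term accumulates at rate at most $\lambda/\pi=n$. The second accumulates at rate at most $\mathbb Eh(\tilde P)$, since each batch can be charged to the slot in which its most expensive request arrived.

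With $s=\Pr(\tilde P\le x)$, we have $\Pr(R\le x)=\pi s/(1-(1-\pi)s)$. Hence $(1-s)\Pr(R\le x)=\pi s\Pr(R>x)$, and
$$\mathbb Eh(\tilde P)=\int_0^\infty(1-s)\Pr(R\le x)\,dx\le\pi\mathbb ER\le2n.$$
The service cost rate of $\mathcal H$ is therefore at most $3N$.

**Step 4: Delay.** By (2), (14) and (15),
$$\langle Z\rangle\le N+2\theta+3\Phi\le3\theta,\qquad Q_{\mathcal H}\le N(Z/\theta+2).$$
Thus $\langle Q_{\mathcal H}\rangle\le5N$.

Let $v_m=\min(1,1/(\pi_m\theta))$, which equals 1 on $\mathcal T$. The load of these weights is at most $1-\eta+N/\theta\le1-\eta/2$. Put $X=\sum_mv_mQ_m$ and $\chi=\mathbf 1(Z\ge\theta)$.

If $\chi=1$, then $Q_u\ge\max(1,\pi_u\theta)$, so service lowers $X$ by at least one. If $\chi=0$, then $Q_{\mathcal T}=0$ by (13), and $X\le3N$. Lemma 4(a) gives $\langle Q_{\mathcal T}\rangle\le3N+2k$. Adding all the costs,
$$g(\mu_\pi)\le11N+3k.\tag{16}$$
For the algorithm's own value of $\theta$, this is at most $179k$.

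**Step 5: Comparison with the optimum.** In the present case, $g^*\ge\max(\Lambda,\Phi)\ge1/3$. Every integer above $50(g^*+1)$ is admissible and exceeds $3\Phi$. Hence $k=O(g^*)$, which proves the first claim.

Theorem 1 gives a policy with delay cost at most $10k^*$. By Lemma 3, every integer at least $50(10k^*+1)$ is then admissible, so $g^*\le179k=O(k^*+\Phi)$. For $\Lambda>1/2$, the reverse bound follows from Lemmas 2 and 3. ∎

## Appendix G: Proof of Theorem 4

For the upper bound, replace $\theta$ by $\max(\theta,M)$ in Algorithm 1. Then $\pi_{\mathcal T}\le M/(2\theta)\le1/2$ and $\pi_{\mathcal H}\le1/2$, so the base is feasible. If $\mathcal H=\emptyset$, the cost remains $O(g^*)$. Otherwise (14) and (16) bound it by $O(k+S\sqrt M)=O(g^*\sqrt M)$.

For the lower bound, take $\mathcal I_6$ from Appendix E, with $c_1=r^3$ and all other costs zero. Then $\Phi\le r^{3/2}$, and $\lceil3r^{3/2}\rceil$ is admissible for large $r$. By (16), $g^*=O(r^{3/2})$. Let $\pi$ be any feasible base.

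*Case 1: $\pi_1\ge r^{-3}$.* Let $\mathcal T$ consist of the rare contents with $\pi_m\le r^{-5}$. By feasibility, it omits at most $r^5$ rare contents, so $\lambda_{\mathcal T}\ge1-2/r$. A nonempty queue in $\mathcal T$ has index at least $r^5$, whereas $I_1<r^5$ when $Q_1<r^2$. Lemma 5 gives $g(\mu_\pi)=\Omega(r^2)$.

*Case 2: $\pi_1<r^{-3}$.* Now every nonempty queue has positive index. Nonempty rare queues are served with frequency at most $1-1/r$. In every other slot, either the system is empty or a nonempty queue 1 is served.

Let $E_t$ be the event that all rare queues are empty at the start of slot $t\ge2$. It is independent of $A_1(t-1)$. The system is therefore empty with probability at most $e^{-1}\Pr(E_t)$. Queue 1 is served while nonempty with probability at least $(1-e^{-1})\Pr(E_t)$, which is at least as large. Hence $\nu_1\ge1/(2r)$, and the service cost rate is at least $r^2/2$.

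In both cases the ratio is $\Omega(r^{1/2})=\Omega(M^{1/12})$. ∎

## References

[1] B. Zhou, Y. Cui, and M. Tao, "Optimal dynamic multicast scheduling for cache-enabled content-centric wireless networks," arXiv:1504.04428.

[2] B. Zhou, Y. Cui, and M. Tao, "Stochastic content-centric multicast scheduling for cache-enabled heterogeneous cellular networks," arXiv:1509.06611.

[3] T. J. Ott and K. R. Krishnan, "Separable routing: A scheme for state-dependent routing of circuit switched telephone traffic," *Ann. Oper. Res.*, vol. 35, 1992.

[4] M. H. Ammar and J. W. Wong, "The design of teletext broadcast cycles," *Perform. Eval.*, vol. 5, 1985.

[5] C. Kenyon, N. Schabanel, and N. Young, "Polynomial-time approximation scheme for data broadcast," in *Proc. ACM STOC*, 2000.

[6] Y. Liu and Z. Wang, "A simple policy for multiple queues with size-independent service times," arXiv:1306.3513.

[7] C. H. Xia, G. Michailidis, N. Bambos, and P. W. Glynn, "Optimal control of parallel queues with batch service," *Probab. Eng. Inf. Sci.*, vol. 16, 2002.

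[8] C.-J. Su, L. Tassiulas, and V. J. Tsotras, "Broadcast scheduling for information distribution," *Wireless Networks*, vol. 5, 1999.

[9] M. Raissi-Dehkordi and J. S. Baras, "Broadcast scheduling in information delivery systems," in *Proc. IEEE GLOBECOM*, 2002.

[10] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[11] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," arXiv:1801.01803.

[12] S. Guha, K. Munagala, and P. Shi, "Approximation algorithms for restless bandit problems," arXiv:0711.3861.

[13] C. M. Pinotti and N. Saxena, "Push less and pull the current highest demanded data item to decrease the waiting time in asymmetric communication environments," Univ. of Trento, Tech. Rep. DIT-02-0076, 2002.

[14] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.
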